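\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Models Learned by Gradient Descent Are Approximately Path Kernel Machines with Fixed Weights, up to a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Domingos (2020) wrote any model trained by gradient flow as a weighted sum of path kernels. The weights in that sum change with the query, so it is not a kernel machine in the usual sense. We show that they can be replaced by constants, with the same kernel and at any learning rate. For a smooth model trained for a fixed time on $m$ independent examples, ridge regression with the path kernel reproduces the model on new inputs with mean squared error $O(1/m)$, whatever the number of parameters. This rate is optimal. The error still tends to zero when the training time, scaled by the model's curvature, is $(1-c)\log m$ for any $c>0$. At time $(1+c)\log m$, some models with $O(m)$ parameters are far from every function of their path kernel values. Models with far fewer parameters than examples, and models trained in a single pass, remain close to path kernel machines for polynomially long times.
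\end{abstract}

\section{Introduction}

A kernel machine gives each training example one weight and uses that weight for all queries. \citet{domingos20} expressed the output of any model trained by gradient flow as a sum of path kernels, but, as he noted, his weights are functions of the query. He also left open what happens when the learning rate is not small. Later work has obtained constant weights by changing the kernel or restricting the loss. \citet{chen21} move the loss derivative into the kernel, which is then in general not symmetric. \citet{bell23} give an exact formula for finite steps, whose kernel treats training and test inputs differently. It reduces to a single machine when the loss derivative is constant during training, and they leave other losses open. \citet{chen23,chen25} represent the loss instead of the prediction. \citet{guo26a,guo26b} extend the formula to stochastic optimizers and to second order in the learning rate, keeping the time-varying loss derivatives inside the integral.

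We ask whether the trained model is close to an ordinary kernel machine built from the original path kernel and the training inputs. We prove that it is, for general smooth losses and finite learning rates, without assuming that the model is wide or that its tangent kernel stays near its initial value. We also show that the statement fails for some models, and locate the failure: it requires both enough training time and enough parameters. Our threshold on time has the optimal constant, and our dependence on the number of parameters is optimal up to logarithms.

\section{Path Kernels with Fixed Weights}

Let $(x_1,y_1^*),\dots,(x_m,y_m^*)$ be independent examples from a common distribution, with $m\ge2$. Let $f_w(x)$ be a real-valued model with parameters $w\in\R^d$, and let $L(w)=\frac1m\sum_i\ell(y_i^*,f_w(x_i))$. Gradients are taken with respect to $w$, and $\ell'$, $\ell''$ are derivatives in the second argument. Starting from a fixed $w_0$, we run $N$ steps $w_{s+1}=w_s-\epsilon\nabla L(w_s)$. The {\em training time} is $T=N\epsilon$, and the {\em path} $w(t)$, $0\le t\le T$, joins the points $w(s\epsilon)=w_s$ linearly. By $\epsilon=0$ we mean the gradient flow $\dot w=-\nabla L(w)$ on $[0,T]$. We write $y=f_{w(T)}$ for the trained model and $b=f_{w_0}$ for the initial one. All functions and suprema are assumed measurable.

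\begin{definition}[\citealp{domingos20}]
The {\em path kernel} is $K(x,x')=\int_0^T\nabla f_{w(t)}(x)\cdot\nabla f_{w(t)}(x')\,dt$.
\end{definition}

Domingos's theorem says that when $\epsilon=0$ we have $y(x)=\sum_ia_i(x)K(x,x_i)+b(x)$, with
\[
a_i(x)=-\frac{1}{mK(x,x_i)}\int_0^T\ell'\big(y_i^*,f_{w(t)}(x_i)\big)\,\nabla f_{w(t)}(x)\cdot\nabla f_{w(t)}(x_i)\,dt .
\]
Our aim is to replace these functions by numbers. It matters that $K$ is left alone. If the kernel could be chosen freely, $(y-b)(x)\,(y-b)(x')$ would represent any model whose training outputs had changed, and would tell us nothing.

\begin{definition}
The {\em path kernel machine} with weights $a\in\R^m$ is $\sum_ia_iK(x,x_i)+b(x)$. Its {\em error} on a fresh input $x$ is
\[
\err(a)=\E_x\Big(y(x)-\sum_{i=1}^ma_iK(x,x_i)-b(x)\Big)^2 .
\]
The {\em ridge weights} are $a^\mu=(\mathbf K+\mu I)^{-1}\Delta$, where $\mathbf K_{ij}=K(x_i,x_j)$ and $\Delta_i=y(x_i)-b(x_i)$. For $\mu=0$ we use the pseudoinverse.
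\end{definition}

The offset $b$ does not depend on the data, and it is a constant if the initial model is.

\begin{definition}\label{reg}
The learning problem is {\em regular} if $f$ and $\ell$ are twice continuously differentiable (in $w$ and in the second argument) and, on a convex set $W$ containing all possible paths, every example satisfies
\[
\|\nabla f_w(x)\|\le G,\qquad\|\nabla^2f_w(x)\|\le\beta,\qquad|\ell'(y^*,f_w(x))|\le\rho,\qquad|\ell''(y^*,f_w(x))|\le H .
\]
The Hessian of one example's loss, $\ell''\nabla f\nabla f^\top+\ell'\nabla^2f$, then has norm at most $\Lambda=HG^2+\rho\beta$. Let $\nu\ge0$ be such that its eigenvalues always lie in $[-\nu,\nu+2/\epsilon]$. The {\em growth factor} is
\[
\Gamma=1+\Lambda\int_0^Te^{\nu t}\,dt\ \le\ (1+\Lambda T)e^{\nu T}.
\]
\end{definition}

At any learning rate we may take $\nu=\Lambda$, which gives $\Gamma=e^{\Lambda T}$. If $\ell$ is convex in its second argument and $\epsilon HG^2\le2$, we may take $\nu=\rho\beta$. It is enough for the four bounds to hold on the ball of radius $\rho GT$ around $w_0$, since no path can then leave it.

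\begin{theorem}\label{main}
Suppose a regular problem is trained by gradient descent with any learning rate $\epsilon\ge0$, and let $\mu=4\Gamma G^2T$. Then, in expectation over the training set,
\[
\E\,\err(a^\mu)\le 16\,(\rho G^2T)^2\,\frac{\Gamma}{m}.
\]
\end{theorem}

\begin{proof}
We first write the residual as an inner product. In the Hilbert space $L^2([0,T];\R^d)$, let $\Phi(x)$ be the function $t\mapsto\nabla f_{w(t)}(x)$, and let $v$ be the velocity $t\mapsto\dot w(t)$. By the definition of $K$ and the chain rule,
\begin{equation}\label{feat}
K(x,x')=\langle\Phi(x),\Phi(x')\rangle,\qquad y(x)-b(x)=\langle\Phi(x),v\rangle .
\end{equation}
Both identities are exact for every piecewise $C^1$ path. Let $M$ be the operator $Mu=(\langle\Phi(x_j),u\rangle)_{j\le m}$, so that $\mathbf K=MM^*$ and $\Delta=Mv$. The residual of the machine with weights $a^\mu$ is
\begin{equation}\label{res}
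q(x)=\langle\Phi(x),u\rangle,\qquad u=v-M^*a^\mu=\mu(M^*M+\mu I)^{-1}v .
\end{equation}
We have $\|\Phi(x)\|\le\kappa:=G\sqrt T$ and $\|u\|\le\|v\|\le A:=\rho G\sqrt T$.

Next we replace the $i$th example by an independent copy with input $\tilde x_i$, and mark all the resulting objects with a tilde. Then $\|\nabla L-\nabla\tilde L\|\le2\rho G/m$ on $W$. By the choice of $\nu$, the map $w\mapsto w-\epsilon\nabla L(w)$ is $(1+\epsilon\nu)$-Lipschitz on $W$, so
\[
\|w_{s+1}-\tilde w_{s+1}\|\le(1+\epsilon\nu)\|w_s-\tilde w_s\|+2\epsilon\rho G/m .
\]
Iterating and interpolating gives, for all $t\le T$,
\[
\|w(t)-\tilde w(t)\|\le D:=\frac{2\rho G}{m}\int_0^Te^{\nu t'}\,dt' .
\]
For $\epsilon=0$ the same bound follows from $\nabla^2L\succeq-\nu I$ and Gr\"onwall's inequality. At each time, the two model gradients at any $x$ differ by at most $\beta D$, and the two velocities by at most $\Lambda D+2\rho G/m$. Since $\rho\beta\le\Lambda$,
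\begin{equation}\label{stab}
\sup_x\|\Phi(x)-\tilde\Phi(x)\|\le\kappa\theta,\qquad\|v-\tilde v\|\le A\zeta,
\end{equation}
with $\theta=\zeta=2\Gamma/m$.

We now show that \eqref{stab}, for any $\theta\ge2/m$ and $\mu=2m\theta\kappa^2$, implies
\begin{equation}\label{key}
\sqrt{\E\,\err(a^\mu)}\le\kappa A\,\big(1.8\sqrt\theta+\theta+\zeta\big).
\end{equation}
Rescale so that $\kappa=A=1$, and thus $\mu=2m\theta\ge4$. Because $\sigma/(\sigma^2+\mu)\le1/(2\sqrt\mu)$ for every singular value $\sigma$, equation \eqref{res} gives
\begin{equation}\label{train}
\sum_jq(x_j)^2=\|Mu\|^2\le\mu/4,
\end{equation}
and likewise $\|\tilde M\tilde u\|^2\le\mu/4$. Let $B$ and $\tilde B$ be $M$ and $\tilde M$ with the $i$th coordinate deleted. By \eqref{stab}, $\|B-\tilde B\|\le\theta\sqrt m$. By \eqref{res},
\[
(B^*B+\mu I)u=\mu v-q(x_i)\Phi(x_i),\qquad
(\tilde B^*\tilde B+\mu I)\tilde u=\mu\tilde v-\tilde q(\tilde x_i)\tilde\Phi(\tilde x_i).
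\]
Subtracting,
\begin{align*}
(B^*B+\mu I)(u-\tilde u)={}&\mu(v-\tilde v)-q(x_i)\Phi(x_i)+\tilde q(\tilde x_i)\tilde\Phi(\tilde x_i)\\
&+(\tilde B-B)^*\tilde B\tilde u+B^*(\tilde B-B)\tilde u .
\end{align*}
We have $\|(B^*B+\mu I)^{-1}\|\le1/\mu$, $\|(B^*B+\mu I)^{-1}B^*\|\le1/(2\sqrt\mu)$ and $\|\tilde B\tilde u\|\le\sqrt\mu/2$. Each of the last two terms therefore contributes at most $\frac12\theta\sqrt{m/\mu}=\frac12\sqrt{\theta/2}$ to $\|u-\tilde u\|$, and
\[
\|u-\tilde u\|\le\zeta+\frac{|q(x_i)|+|\tilde q(\tilde x_i)|}{\mu}+\sqrt{\theta/2}.
\]
Since $|\tilde q(x_i)|\le|q(x_i)|+\|u-\tilde u\|+\theta$, it follows that
\[
|\tilde q(x_i)|\le\tfrac54|q(x_i)|+\tfrac14|\tilde q(\tilde x_i)|+\sqrt{\theta/2}+\theta+\zeta .
\]
Take root mean squares over the data and a uniformly random $i$. The input $x_i$ is independent of the modified training set, so the left side becomes $\sqrt{\E\,\err(a^\mu)}$. On the right, $q(x_i)$ and $\tilde q(\tilde x_i)$ have the same distribution, and by \eqref{train} their root mean square is at most $\sqrt{\mu/(4m)}=\sqrt{\theta/2}$. Minkowski's inequality and $2.5/\sqrt2<1.8$ give \eqref{key}.

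Finally, put $\zeta=\theta=2\Gamma/m$, so that $2m\theta\kappa^2=4\Gamma G^2T$. If $\theta\le1/4$, then \eqref{key} gives $\E\,\err(a^\mu)\le2.8^2\kappa^2A^2\theta$. If $\theta>1/4$, then $q^2\le\kappa^2A^2\le4\kappa^2A^2\theta$. In both cases the expected error is at most $8\kappa^2A^2\theta$, which is the claim.
\end{proof}

\begin{remark}
The quantity $\rho G^2T$ is the a priori bound on $|y-b|$, so $16\Gamma/m$ bounds the squared error on that scale. The number of parameters does not appear, and there is no discretization remainder.
\end{remark}

\begin{remark}
The theorem extends to minibatches, with the same definition of $K$. Take any data-independent schedule of batches of size $k$ in which each example appears $Nk/m$ times. Each use of the replaced example adds at most $2\epsilon\rho G/k$ to the distance between the paths, so we may take $D=2\rho GTe^{\nu T}/m$. The velocities differ by at most $\Lambda D$, plus $2\rho G/k$ during a fraction $k/m$ of the time. Redefining $\Gamma=2+\Lambda Te^{\nu T}$, we get \eqref{stab} with $\theta=2\Gamma/m$ and $\zeta=\theta+\sqrt\theta$. Then \eqref{key} gives the theorem with $30$ in place of $16$.
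\end{remark}

The growth factor can be exponential in $T$. The next result removes it in two situations, and makes no use of the update rule. For a set $W$ of parameters and independent uniform signs $\xi_i$, let
\[
R_m(W)=\sup_{x_1,\dots,x_m}\E_\xi\sup_{w\in W}\Big\|\frac1m\sum_{i=1}^m\xi_i\nabla f_w(x_i)\Big\|
\]
be the Rademacher complexity of the model's gradients \citep{foster18}. From here on, $C$ denotes absolute constants.

\begin{theorem}\label{any}
Suppose $f$ is $C^1$ in $w$ and $\|\nabla f_w(x)\|\le G$ on a fixed set $W$. Let any algorithm produce a piecewise $C^1$ path $w:[0,T]\to W$, and let $\mathcal E=\int_0^T\|\dot w\|^2dt$. Each of the following holds with probability at least $1-\eta$.
\begin{enumerate}
\item[(a)] $\displaystyle\err(a^0)\le C\,T\mathcal E\Big(R_m(W)^2\log^3m+\frac{G^2\log(1/\eta)}{m}\Big)$.
\item[(b)] If, for fixed $k\ge2$ and $\lambda\in[0,1]$, the algorithm does not use the last $k$ examples before time $(1-\lambda)T$, then
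$\displaystyle\err(a^0)\le C\,G^2T\mathcal E\Big(\lambda+\frac{\log^3k+\log(1/\eta)}{k}\Big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Theorem 1 of \citet{srebro10} for the squared loss, which gives the following after the inequality of arithmetic and geometric means. Let $\mathcal G$ be a fixed class of functions bounded by $B_0$ in absolute value, with $\E_\xi\sup_{g\in\mathcal G}|\frac1k\sum_i\xi_ig(x_i)|\le R$ for all $x_1,\dots,x_k$. Then with probability at least $1-\eta$ over $k\ge2$ independent inputs, every $g\in\mathcal G$ satisfies
\begin{equation}\label{sst}
\E_xg(x)^2\le\frac2k\sum_ig(x_i)^2+C\Big(R^2\log^3k+\frac{B_0^2\log(1/\eta)}{k}\Big).
\end{equation}

By \eqref{feat}, the residual of $a^0$ is $q=\langle\Phi(\cdot),u\rangle$, where $u=v-M^*(MM^*)^+Mv$ is the orthogonal projection of $v$ on the null space of $M$. So $q$ vanishes at all training inputs, and $\|u\|^2\le\mathcal E$. We may assume $\mathcal E>0$.

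For (a), let $\mathcal G$ consist of the functions $x\mapsto\int_0^T\nabla f_{\bar w(t)}(x)\cdot\bar u(t)\,dt$, over all paths $\bar w$ in $W$ and all $\bar u$ with $\int_0^T\|\bar u(t)\|\,dt\le1$. This class does not depend on the data and is bounded by $G$. Exchanging the sum over $i$ with the integral shows that we may take $R=R_m(W)$. By Cauchy--Schwarz, $q/\sqrt{T\mathcal E}\in\mathcal G$, and \eqref{sst} with $k=m$ gives the claim.

For (b), split the integral defining $q$ at time $(1-\lambda)T$, and write $q=q_1+q_2$. Cauchy--Schwarz gives $q_2^2\le G^2\lambda T\mathcal E$ everywhere. Since $q_1=-q_2$ at the training inputs, $q_1^2$ obeys the same bound there. Condition on the first $m-k$ examples and on the algorithm's internal randomness. The restriction $\Phi_1$ of $\Phi$ to $[0,(1-\lambda)T]$ is then fixed, and $q_1/\sqrt{\mathcal E}$ lies in the class $\{\langle\Phi_1(\cdot),\bar u\rangle:\|\bar u\|\le1\}$. For this class we may take $B_0=G\sqrt T$ and $R=G\sqrt{T/k}$. Apply \eqref{sst} to the last $k$ inputs and use $q^2\le2q_1^2+2q_2^2$.
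\end{proof}

\begin{remark}\label{dim}
Let $W$ be a ball of radius $R_0$ on which $\|\nabla^2f\|\le\beta$. It has a net of spacing $G/(\beta\sqrt m)$ with at most $(1+2\beta R_0\sqrt m/G)^d$ points. At each net point, the norm in the definition of $R_m$ has mean at most $G/\sqrt m$ and, by bounded differences, is sub-Gaussian with variance proxy $G^2/m$. Hence
\[
R_m(W)\le\frac G{\sqrt m}\Big(2+\sqrt{2d\log(1+2\beta R_0\sqrt m/G)}\Big).
\]
For gradient descent on a problem that is regular on the ball of radius $R_0=\rho GT$, we have $\mathcal E\le\rho^2G^2T$. So with probability at least $1-1/m$,
\[
\err(a^0)\le C(\rho G^2T)^2\,\frac dm\,\log^3m\,\log(2+\rho\beta Tm).
\]
\end{remark}

\begin{remark}
For one pass of stochastic gradient descent, take $k=\lceil\sqrt m\rceil$ and $\lambda=k/m$ in (b). With probability at least $1-1/m$ the error is at most $C(\rho G^2T)^2m^{-1/2}\log^3m$, whatever the dimension and curvature. Momentum, adaptive steps and weight decay enter Theorem~\ref{any} only through $W$ and $\mathcal E$, and add nothing to $b$.
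\end{remark}

\begin{remark}
Consider a network of $J$ units in the mean-field scaling, $f_w(x)=\frac1J\sum_j\psi(\sqrt Jw_j,x)$, where features continue to be learned as $J\to\infty$ \citep{mei18}. Its gradient has blocks $J^{-1/2}\nabla\psi$, and its Hessian is block diagonal with blocks $\nabla^2\psi$. So $G$, $\beta$ and $R_m$ are at most those of the single unit $\psi$, over the set in which the $\sqrt Jw_j$ range. Both theorems therefore hold uniformly in the width.
\end{remark}

We now show that these bounds cannot be substantially improved, and that the conclusion does not hold for every model. The examples use gradient flow, so Domingos's formula is exact for them.

\begin{theorem}\label{low}
There are a smooth, convex, nonnegative loss with $\rho=1$ and $H\le C$, and a constant $\delta_0>0$, with the following property. Let $0<\delta\le\delta_0$, let $m$ be large enough in terms of $\delta$, and consider either of the cases
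\begin{enumerate}
\item[(a)] $n=1$, $d=1$ and $T_0=4$;
\item[(b)] $n$ any integer in $[1,m]$, $d=24n+1$ and $T_0=\log(m\log m/\delta)+6$.
\end{enumerate}
Then there are a distribution and a smooth model with $d$ parameters, with $b$ constant and with $G\le C$ and $\beta\le1+C\delta$ on all of $\R^d$, such that with probability at least $1/2$ gradient flow satisfies
\[
\E_x\Big(y(x)-F\big(K(x,x_1),\dots,K(x,x_m)\big)\Big)^2\ge\frac{\delta^2n}{8m}
\]
for all $T\ge T_0$ and all $F:\R^m\to\R$, even if $F$ depends on the training set.
\end{theorem}

\begin{proof}
We construct pairs of equally likely inputs that have the same kernel values against all training inputs, but whose outputs differ by $2\delta$. Call such a pair {\em confused}. Conditional on $x$ lying in a confused pair, every $F$ has mean squared error at least $\delta^2$. It thus suffices to find disjoint confused pairs of total probability at least $n/(8m)$.

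All labels are $0$. The loss is $\ell(y^*,y)=\int_{y-y^*}^\infty r(t)\,dt$, where $r$ is smooth and nonincreasing, with $r=1$ on $(-\infty,5]$, $r=\frac12$ on $[7,13]$ and $r=0$ on $[14,\infty)$. We fix two more smooth functions. The first, $Q$, is even, with $Q(s)=s^2/2$ for $|s|\le5$, $0\le Q''\le1$ and $|Q'|\le6$. The second, $V$, equals $0$ on $(-\infty,2]$, $2$ on $[3,4]$ and $1$ on $[5,\infty)$.

Suppose $s(t)$ is nondecreasing, with $s(0)\le2$ and $s(T)\ge5$. Suppose also that $\dot s=Q'(s)$ while $s\in[2,3]$ and $\dot s=\frac12Q'(s)$ while $s\in[4,5]$. Then
\begin{equation}\label{cancel}
\int_0^TV'(s)Q'(s)\,dt=\big(V(3)-V(2)\big)+2\big(V(5)-V(4)\big)=0,\qquad V(s(T))=1 .
\end{equation}

For (a), let $x=\pm1$ with probability $1/(8m)$ each, and $x=0$ otherwise. Let $f_s(x)=Q(s)+\delta xV(s)$, with a single parameter $s$ starting at $1$. With probability at least $3/4$ all training inputs are $0$, and then $\dot s=r(Q(s))Q'(s)$. This is at least $s/2$ while $s\le5$, so $s$ reaches $5$ by time $2\log5<4$, and \eqref{cancel} applies. Since $K(x,0)=\int_0^T(Q'+\delta xV')Q'\,dt$, the pair $\pm1$ is confused.

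For (b), the flow will record the histogram of the training set in one block of parameters, select a direction that encodes it in a second block, and then grow along that direction. We describe the distribution and the model, and then follow the flow.

\medskip\noindent{\em The distribution.}
Inputs are pairs $(j,g)$. The cell $j$ equals each of $1,\dots,n$ with probability $1/(4m)$, and is $0$ otherwise. The sign $g=\pm1$ is uniform and independent of $j$. The histogram $h\in\R^{n+1}$ of a training set lists the fraction of examples in each cell. Let $\mathcal H$ be the set of histograms with at most $n/2$ examples outside cell $0$. By Markov's inequality, the training histogram is in $\mathcal H$ with probability at least $1/2$. In that case the empty cells have total probability at least $n/(8m)$. We will show that $(j,1)$ and $(j,-1)$ are confused for every empty cell $j$.

Each $h\in\mathcal H$ has $\frac12\le\|h\|\le1$. For distinct $h,h'\in\mathcal H$,
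\begin{equation}\label{sep}
\dist(h,\R h')\ge1/m .
\end{equation}
Indeed, $h-h'$ has one coordinate at least $1/m$ and another at most $-1/m$, and adding a multiple of the nonnegative vector $h'$ cannot move both toward zero.

We also have $|\mathcal H|=\binom{n+\lfloor n/2\rfloor}{n}\le4^n$. Choose unit vectors $e_h\in\R^{23n}$, $h\in\mathcal H$, with $|e_h\cdot e_{h'}|\le\frac12$ for $h\ne h'$. They exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $16^ne^{-23n/8}<1$.

\medskip\noindent{\em The model.}
The parameters are $w=(p,z)\in\R^{n+1}\times\R^{23n}$, with $w_0=0$. Put $\gamma=1/\log m$ and $\alpha=\gamma/m$. Fix smooth monotone functions $\chi$ and $\omega$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[4,\infty)$, $\omega=0$ on $(-\infty,1]$ and $\omega=1$ on $[2,\infty)$. Let $\tau_h(p)=p\cdot h/(\gamma\|h\|^2)$, so that the projection of $p$ on $\R h$ is $\gamma\tau_h(p)h$. Define
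\begin{align*}
U_h(p,z)&=\alpha^2\,\omega(\tau_h(p))\;\chi\Big(\frac{25\dist(p,\R h)^2}{\alpha^2}\Big)\;\frac{z\cdot e_h}{\alpha}\,\chi\Big(\frac{\|z\|^2}{\alpha^2}\Big),\\
Y_h(z)&=V(z\cdot e_h)\;\chi\big(16\dist(z,\R e_h)^2\big),\\
f_w(j,g)&=\gamma p_j+Q(\|z\|)+\delta\sum_{h\in\mathcal H}U_h(p,z)+\delta g\sum_{h\in\mathcal H:\,h_j=0}Y_h(z).
\end{align*}
The initial model is $b=0$.

On the support of $U_h$ we have $\tau_h(p)\ge1$ and $\dist(p,\R h)\le2\alpha/5$. By \eqref{sep}, this implies $\dist(p,\R h')\ge3\alpha/5$ for all $h'\ne h$. So the $U_h$ have disjoint supports, and $U_h$ vanishes when $p$ is near any other line $\R h'$. On the support of $Y_h$ we have $z\cdot e_h\ge2$ and $\dist(z,\R e_h)\le\frac12$, which implies $\dist(z,\R e_{h'})\ge\sqrt3-\frac12>\frac12$. So the $Y_h$ have disjoint supports, and $Y_h$ vanishes near every other line $\R e_{h'}$.

The function $U_h/\alpha^2$ is a product of three bounded factors, two in $p$ and one in $z$. Each has gradient of norm at most $C/\alpha$ and Hessian of norm at most $C/\alpha^2$, in any dimension. Thus $U_h$ has gradient and Hessian bounded by $C$. The same is true of $Y_h$, and by disjointness it is true of the two sums. The Hessian of $Q(\|z\|)$ has eigenvalues $Q''(\|z\|)$ and $Q'(\|z\|)/\|z\|$, both in $[0,1]$. Hence $G\le C$ and $\beta\le1+C\delta$.

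\medskip\noindent{\em The flow while $\|z\|\le2\alpha$.}
Let $h\in\mathcal H$ now be the training histogram. Put $\phi(t)=t\chi(t^2)$, and choose $\delta_0\le1$ so that $\delta_0|\phi'|\le\frac12$. Consider points $p=\gamma\tau h$, $z=se_h$ with $0\le\tau\le2T_0$ and $0\le s\le2\alpha$. Near them all the $Y$ terms vanish, the only $U$ term that can be nonzero is $U_h$, and its distance cutoff equals $1$. For large $m$ all training outputs are below $5$, so $r=1$ for every example. The average over the training set of the gradient of $\gamma p_j$ is $\gamma h$. Therefore $-\nabla L$ is tangent to the $(\tau,s)$ plane, and by uniqueness of solutions the flow stays in that plane and obeys
\[
\dot\tau=1+\frac{\delta\,\omega'(\tau)\,\phi(s/\alpha)}{m^2\|h\|^2},\qquad\dot s=s+\delta\alpha\,\omega(\tau)\,\phi'(s/\alpha).
\]
Since $\phi'=1$ on $[-1,1]$, $s$ stays nonnegative, and $1\le\dot\tau\le2$ for large $m$. For $s\le\alpha$ we have $\dot s\ge s$, and $\dot s=s+\delta\alpha$ once $t\ge2$. For $\alpha\le s\le2\alpha$ we have $\dot s\ge s-\alpha/2\ge s/2$. So $s$ is nondecreasing. It reaches $\delta\alpha$ by time $3$, $\alpha$ by time $3+\log(1/\delta)$, and $2\alpha$ by time $3+\log(4/\delta)$.

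\medskip\noindent{\em The flow once $\|z\|\ge2\alpha$.}
All the $U$ terms and their gradients now vanish. A training input has $h_j>0$, so its output does not contain $Y_h$, and the other $Y$ terms vanish near $\R e_h$. Near that line the training outputs are thus $\gamma p_j+Q(\|z\|)$. Hence $z=se_h$ stays on the line, with
\[
\dot s=\bar r\,Q'(s),\qquad0\le\dot p_j\le\gamma,
\]
where $\bar r\in[0,1]$ is the average of $r$ over the training outputs. In particular $s$ never decreases.

For $t\le T_0$ and large $m$ we have $0\le\gamma p_j\le2\gamma^2T_0\le\frac12$, so the training outputs lie in $[Q(s),Q(s)+\frac12]$. During this time, then, $\bar r=1$ for $s\le3$, $\bar r\ge\frac12$ for $s\le5$, and $\bar r=\frac12$ for $s\in[4,5]$. It follows that $s$ reaches $5$ no later than
\[
3+\log\frac4\delta+\log\frac3{2\alpha}+2\log\frac53<\log\frac1{\delta\alpha}+6=T_0 .
\]
So \eqref{cancel} holds for all $T\ge T_0$.

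\medskip\noindent{\em The kernel.}
Let $j$ be an empty cell. Near the path, $f_w(j,1)-f_w(j,-1)=2\delta V(z\cdot e_h)$. By \eqref{cancel} the two final outputs differ by $2\delta$. The two gradients differ by $2\delta V'(s)e_h$ in the $z$ block. Whenever $V'(s)\ne0$ we have $s>2$, and the $z$ block of every training gradient is $Q'(s)e_h$. Therefore, for every $i$,
\[
K((j,1),x_i)-K((j,-1),x_i)=2\delta\int_0^TV'(s)Q'(s)\,dt=0,
\]
and the pair is confused.
\end{proof}

\begin{remark}
Case (a) shows that the rate $1/m$ in Theorem~\ref{main} is optimal. It also shows that fixed weights cannot in general give an exact representation, or one that is accurate uniformly in $x$. Case (b) shows that the factor $d/m$ in Remark~\ref{dim} is optimal up to powers of $\log m$.
\end{remark}

\begin{remark}
Fix $c>0$ and consider gradient flow with a convex loss, so that $\nu=\rho\beta$. For fixed $G,\beta,\rho,H$, the bound of Theorem~\ref{main} tends to zero when $\rho\beta T\le(1-c)\log m$. Case (b), with $n=m$ and $\delta$ small in terms of $c$, has error at least $\delta^2/8$ with probability at least $1/2$ when $\rho\beta T\ge(1+c)\log m$. The threshold is therefore $\rho\beta T=\log m$, including the constant.
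\end{remark}

Fixed-weight representations with the tangent kernel at a single time were known in special regimes. These include very wide networks whose kernel does not move \citep{jacot18,arora19}, networks whose kernel takes its shape before the loss starts to fall \citep{atanasov22}, and the long-time limit of homogeneous classifiers \citep{lyu20}. Trained tangent kernels have also been tested empirically as surrogates \citep{engel23}. When the model fits its training set, $\Delta_i=y_i^*-b(x_i)$, and $a^0$ is ordinary kernel regression on the labels. Theorem~\ref{any} then carries the equivalence between networks and kernel regression over to models whose tangent kernel moves.

Several ideas in the proofs come from earlier work. Integration along the polygonal path is used by \citet{bell23}. The estimate on $w-\tilde w$ follows \citet{hardt16}, and \citet{chen25} use the same estimate to show that loss path kernels concentrate. The argument for \eqref{key} adapts the stability and leave-one-out analyses of ridge regression \citep{bousquet02,zhang03} to a kernel and a target that both depend on the sample. Encoding the training set in the iterate is a device from lower bounds in stochastic convex optimization \citep{schliserman24,livni24}, as is the use of nearly orthogonal directions \citep{feldman16}.

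\section{Discussion}

The kernel reading of a trained model promises to explain a prediction by two separate things: how important each example is, and how similar it is to the query. Weights that vary with the query do not separate the two. Under Theorems~\ref{main} and~\ref{any}, one vector of weights, found by solving one linear system, accounts for the model's predictions on most new inputs. The price is the assumption of independent data and bounded derivatives, and an error term. Theorem~\ref{low} shows that the error term cannot be avoided.

The counterexample also shows how the reading can break down. The path kernel adds up similarities over time and discards when they occurred. Two queries can have the same total similarity to every example, although one was more similar while the loss derivative was large and the other while it was small. If such queries are common, some of them normally appear in the training set, and the kernel values at those examples separate them. Defeating this requires a model that treats seen and unseen inputs differently, which takes both time and capacity.

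None of this implies that a kernel chosen before training could match the model. The path kernel depends on the data and the labels. Our results say that, under their hypotheses, this learned kernel and the training outputs together capture nearly all that the model has learned.

Some questions remain. Theorem~\ref{main} has the optimal rate at fixed time and the optimal threshold, but we do not know whether its linear dependence on $\Gamma$ is exact between the two. Nor do we know whether $m^{-1/2}$ is the right rate for a single pass. Finally, the models and loss in Theorem~\ref{low} were built for the purpose, and it would be useful to know whether a standard architecture can fail in the same way.

\end{document}
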